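# Ordered Threshold Policies for Three-Mode ISAC Status Updating without a Discount Restriction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study age of information (AoI) optimization for a base station that, in each slot, senses a physical process, transmits its stored sample to a monitor, or attempts both. Zanni, Assaad, and Soleymani proved that an optimal policy passes from sensing to joint operation to communication as the monitor AoI grows, provided that the discount factor lies below a bound set by the success probabilities. We remove this restriction. If the joint mode is the least reliable and the most expensive of the three, the ordered structure holds for every discount factor, for the average cost, and for every nondecreasing concave age penalty. Moreover, both switching thresholds, and not only the lower one, are nondecreasing in the base station AoI. Under an explicit reliability condition, the result also covers a joint mode that can succeed in only one of its two tasks. Keeping that condition, we determine exactly when the discounted problem has the ordered structure for all cost vectors. Finally, we show that a convex penalty can destroy the structure.

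## I. Introduction

A remote monitor can act correctly only if its knowledge of the monitored process is recent. The age of information (AoI), which is the time since the monitor's newest sample was taken, is the usual measure of this requirement [1], [2]. In an integrated sensing and communication (ISAC) system, one base station both takes the samples and delivers them. Its scheduler therefore has to follow two ages, its own and that of the monitor.

Several problems with two ages are known to have threshold solutions. Gu et al. [3] obtained a switching structure for a half-duplex relay that either receives or forwards. Gong et al. [4] studied a sensor that sleeps, retransmits, or senses and transmits. For a base station with separate sensing and communication modes, Soleymani, Assaad, and Baras [5] established a nondecreasing switching curve under a discounted linear cost.

The closest work is that of Zanni, Assaad, and Soleymani [6], who added a joint mode. Let $\lambda_0,\lambda_1,\lambda_2$ be the success probabilities of sensing, communication, and joint operation, and let $c_0,c_1,c_2$ be their costs. Theorem 1 of [6] assumes a linear age penalty, $\lambda_2\le\lambda_0\le\lambda_1$, $c_0\le c_1\le c_2$, and a discount factor satisfying

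$$
\gamma\le\frac{\lambda_2}{\lambda_0\lambda_1+\lambda_2(1-\lambda_1)}. \tag{1}
$$

It states that, as the monitor AoI grows, the optimal action changes in the order sense, joint, communicate, and that the lower threshold is nondecreasing in the base station AoI. Unless $\lambda_2=\lambda_0$, condition (1) excludes all discount factors near one, and with them the usual route to the average cost. The authors of [6] observed the structure numerically in some cases that violate (1). To our knowledge, it has not been proved beyond (1).

The obstacle is that the comparison between sensing and joint operation need not be monotone in the monitor AoI. We get around it with a dichotomy. If the joint mode does better than time sharing between the two pure modes, a bound on the ratio of two increments of the value function makes every comparison monotone. Otherwise, we prove that the joint mode is never needed.

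### A. Contributions and Organization

All results concern a single process-monitor pair.

- Theorem 1 proves the ordered structure for every discount factor and for the average cost, with both thresholds nondecreasing. In the model of [6], it needs only $\lambda_2\le\min\{\lambda_0,\lambda_1\}$ and $c_2\ge\max\{c_0,c_1\}$. It allows any nondecreasing concave penalty and, under Assumption 1 below, partial successes of the joint mode.
- Theorem 2 treats the discounted problem with arbitrary costs. In the model of [6] with $\lambda_2\le\min\{\lambda_0,\lambda_1\}$, the structure holds for all cost vectors if and only if
$$
\lambda_2\ge\frac{\gamma\lambda_0\lambda_1}{1-\gamma+\gamma\lambda_0+\gamma\lambda_1}. \tag{2}
$$
Condition (1) is the stronger inequality obtained by deleting $\gamma\lambda_0$ from this denominator.
- For the discounted linear penalty, Corollary 1 locates both thresholds up to a bounded error when (2), or its general version, is strict and the joint mode delivers less reliably than communication. Proposition 1 gives a convex penalty for which the structure fails.

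Section II presents the model. Section III states and proves the main theorem. Section IV examines its assumptions and the growth of the thresholds. Section V concludes.

## II. Problem Formulation

### A. System Model

In each slot the base station selects $u\in\{0,1,2\}$, standing for $\mathsf{sense}$, $\mathsf{comm}$, and $\mathsf{joint}$. Given $u$, and independently of the past, the slot has one of four outcomes. Only sensing succeeds with probability $p_u$, only delivery succeeds with probability $q_u$, both succeed with probability $r_u$, and otherwise nothing succeeds. We write

$$
\lambda_u=p_u+q_u+r_u,\qquad \sigma_u=p_u+r_u,\qquad \kappa_u=q_u+r_u .
$$

Thus $\sigma_u$ is the probability of taking a new sample, and $\kappa_u$ is the probability of delivering the stored one. The pure modes are

$$
(p_0,q_0,r_0)=(\lambda_0,0,0),\qquad (p_1,q_1,r_1)=(0,\lambda_1,0),
$$

with $\lambda_0,\lambda_1\in(0,1)$. The model of [6] is the *all-or-nothing* case $p_2=q_2=0$.

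### B. Freshness Metric

Let $m$ and $b$ be the ages at the monitor and at the base station, denoted $\alpha^m$ and $\alpha^b$ in [6]. The state space is $\mathcal S=\{(m,b)\in\mathbb N^2:m\ge b\ge1\}$. From $(m,b)$, the next state is

$$
\begin{cases}
(m+1,1) & \text{with probability } p_u,\\
(b+1,b+1) & \text{with probability } q_u,\\
(b+1,1) & \text{with probability } r_u,\\
(m+1,b+1) & \text{with probability } 1-\lambda_u .
\end{cases}
$$

### C. Performance Criterion and Optimization Problem

The stage cost is $g((m,b),u)=f(m)+c_u$, where $c_u\ge0$. Except in Proposition 1, the penalty $f:\mathbb N\to[0,\infty)$ is nondecreasing and concave. We minimize either

$$
\mathbb E\sum_{k=0}^\infty\gamma^kg(S_k,u_k),\quad \gamma\in(0,1),
\qquad\text{or}\qquad
\limsup_{n\to\infty}\frac1n\,\mathbb E\sum_{k=0}^{n-1}g(S_k,u_k).
$$

Policies may be randomized and history dependent. A policy is *optimal* if it attains the minimum from every initial state.

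**Assumption 1.** $\sigma_2\le\lambda_0$ and $\kappa_2+\dfrac{\lambda_1}{\lambda_0+\lambda_1}\,p_2\le\lambda_1$.

**Assumption 2.** $c_2\ge\max\{c_0,c_1\}$.

*Remark.* In the all-or-nothing case, Assumption 1 reads $\lambda_2\le\min\{\lambda_0,\lambda_1\}$. Both assumptions therefore follow from those of [6]. Neither involves $\gamma$, and neither orders the two pure modes.

## III. Structure of the Optimal Policy

### A. Main Result

We call a stationary deterministic policy *ordered* if there are functions $\tau_1\le\tau_2$ from $\mathbb N$ to $\mathbb N_0\cup\{+\infty\}$ such that its action at $(m,b)\in\mathcal S$ is

$$
u^*(m,b)=
\begin{cases}
\mathsf{sense}, & m\le\tau_1(b),\\
\mathsf{joint}, & \tau_1(b)<m\le\tau_2(b),\\
\mathsf{comm}, & m>\tau_2(b).
\end{cases}
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $f$ be nondecreasing and concave. For every $\gamma\in(0,1)$, and for the average cost, there is an ordered optimal policy with the following properties.*

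*(a) Both $\tau_1$ and $\tau_2$ are nondecreasing.*

*(b) If $c_0\le c_1$, then $\tau_1(b)\ge b$ and $\tau_1(b+1)\ge\tau_1(b)+1$ for all $b$.*

*(c) The joint action is never used, that is, $\tau_1=\tau_2$, if*

$$
\frac{\sigma_2}{\lambda_0}+\frac{\kappa_2}{\lambda_1}\le1 . \tag{3}
$$

Inequality (3) says that a random choice between the pure modes can match both success probabilities of the joint mode. In the all-or-nothing case it reads $1/\lambda_2\ge1/\lambda_0+1/\lambda_1$.

We first show that all action comparisons are monotone when the joint mode is reliable enough. This implies that the value function is supermodular. Applied to the system without a joint mode, supermodularity then settles the case (3). The average cost follows by a limit.

### B. Proof of Theorem 1

Fix $\gamma\in(0,1)$. For $V:\mathcal S\to\mathbb R$, put $U(m)=V(m,1)$ and $W(m)=V(m,m)$. The Bellman operator is $TV=\min_uQ_u$, where

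$$
\begin{aligned}
Q_u(m,b)=f(m)+c_u+\gamma\big[&p_uU(m+1)+q_uW(b+1)\\
&+r_uU(b+1)+(1-\lambda_u)V(m+1,b+1)\big].
\end{aligned} \tag{4}
$$

On the diagonal this becomes

$$
Q_u(m,m)=f(m)+c_u+\gamma\big[\sigma_uU(m+1)+(1-\sigma_u)W(m+1)\big]. \tag{5}
$$

The penalty grows at most linearly, and $m$ increases by at most one per slot. Hence, for $1<\rho<1/\gamma$, the operator $T$ is a contraction in the norm $\sup|V(m,b)|\rho^{-m}$. Its unique fixed point of finite norm is the optimal value function $V^*$, value iteration converges to $V^*$, and every policy that selects minimizers in $TV^*$ is optimal; see [6, Sec. III-B] and [7, Sec. 6.10].

Define

$$
L(m)=\sum_{k\ge0}\big(\gamma(1-\lambda_1)\big)^kf(m+k).
$$

This function is nondecreasing and concave, and $L(m)=f(m)+\gamma(1-\lambda_1)L(m+1)$. Let $\mathcal F$ be the class of functions $V$ of finite norm such that:

- $V$ is nondecreasing in $b$;
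- $V(m,b)-L(m)$ is nondecreasing and concave in $m$;
- $W$ is concave.

This refines the invariant class of [6, Lemmas 1–3].

**Lemma 1.** *Under Assumption 1, $V^*\in\mathcal F$.*

*Proof.* Let $V\in\mathcal F$. Then $V$ is nondecreasing in both coordinates, and $U$ and $W$ are nondecreasing and concave. By (4), each $Q_u$ is nondecreasing in $b$. By (5), each $Q_u(m,m)$ is concave in $m$. With $\tilde V(m,b)=V(m,b)-L(m)$,

$$
\begin{aligned}
Q_u(m,b)-L(m)={}&\gamma(\lambda_1-\kappa_u)L(m+1)+\gamma p_u\tilde V(m+1,1)\\
&+\gamma(1-\lambda_u)\tilde V(m+1,b+1)+\text{terms independent of } m .
\end{aligned}
$$

Since $\kappa_u\le\lambda_1$, this is nondecreasing and concave in $m$. Pointwise minima and limits preserve all these properties. It remains to start value iteration from $V(m,b)=L(m)$. ∎

From now on, $V,U,W,Q_u$ refer to $V^*$ unless stated otherwise.

#### 1) Marginal Value Increments

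Let $\partial_m$ and $\partial_b$ denote forward differences, the latter defined for $m\ge b+1$. Put $\delta(m)=f(m+1)-f(m)$ and

$$
D=\partial_mV,\qquad C=\partial_bV,\qquad A(m)=D(m,1),\qquad B(m)=W(m+1)-W(m).
$$

By Lemma 1, these increments are nonnegative, and $A$ and $B$ are nonincreasing. Also, $D$ is bounded, because $D(m,b)\le D(b,b)\le B(b)\le B(1)$.

The sequence $A(m)-[L(m+1)-L(m)]$ is nonnegative and nonincreasing. Together with the recursion for $L$, this gives

$$
A(m)-\gamma(1-\lambda_1)A(m+1)\ge\delta(m). \tag{6}
$$

Differencing (4) gives

$$
\partial_mQ_u(m,b)=\delta(m)+\gamma\big[p_uA(m+1)+(1-\lambda_u)D(m+1,b+1)\big], \tag{7}
$$

$$
\partial_bQ_u(m,b)=\gamma\big[q_uB(b+1)+r_uA(b+1)+(1-\lambda_u)C(m+1,b+1)\big]. \tag{8}
$$

We now assign to each mode an effective delivery rate $\nu_u$:

$$
\chi=\frac{\gamma\lambda_1}{1-\gamma+\gamma\lambda_0+\gamma\lambda_1},\qquad \nu_u=\kappa_u+\chi p_u .
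$$

Since $\chi\le\lambda_1/(\lambda_0+\lambda_1)$, we have $\nu_0=\chi\lambda_0<\lambda_1=\nu_1$, and Assumption 1 gives $\nu_2\le\nu_1$. The remaining comparison is

$$
\nu_0\le\nu_2, \tag{9}
$$

which is (2) in the all-or-nothing case. **Lemmas 2–6 assume Assumption 1 and (9), and hold for arbitrary costs.**

The next lemma is the key estimate. In [6], the increments $D$ and $A$ are bounded separately, which leads to (1). We bound their ratio instead.

**Lemma 2.** *$D(m,b)-A(m)\le\chi D(m,b)$ on $\mathcal S$.*

*Proof.* Let $R=1/(1-\chi)$ and $Y=\sup_{\mathcal S}[D(m,b)-RA(m)]^+$, which is finite. The definitions of $\nu_u$ and $\chi$ give the identities

$$
p_u+(1-\lambda_u)R=R(1-\nu_u),\qquad \gamma R(1-\nu_0)=R-1+\gamma(1-\lambda_1).
$$

We have $D\le\max_u\partial_mQ_u$, and $\nu_u\ge\nu_0$ for every $u$. Hence, by (7),

$$
\begin{aligned}
D(m,b)&\le\delta(m)+\gamma R(1-\nu_0)A(m+1)+\gamma Y\\
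&=\big[\delta(m)+\gamma(1-\lambda_1)A(m+1)\big]+(R-1)A(m+1)+\gamma Y\\
&\le RA(m)+\gamma Y .
\end{aligned}
$$

The last step uses (6) and $A(m+1)\le A(m)$. Thus $Y\le\gamma Y$, so $Y=0$, which is the claim. ∎

#### 2) Properties of the Action-Difference Functions

Let $\Delta_{uv}=Q_u-Q_v$, so that $\Delta_{01}=\Delta_{02}+\Delta_{21}$.

**Lemma 3.** *$\Delta_{02}$, $\Delta_{21}$, and $\Delta_{01}$ are nondecreasing in $m$.*

*Proof.* Write $D=D(m+1,b+1)$ and $A=A(m+1)$. By (7), Lemma 2, and $0\le p_2\le\lambda_0$,

$$
\begin{aligned}
\partial_m\Delta_{02}(m,b)&=\gamma\big[\kappa_2D-(\lambda_0-p_2)(D-A)\big]\ge\gamma(\nu_2-\nu_0)D\ge0,\\
\partial_m\Delta_{21}(m,b)&=\gamma\big[(\lambda_1-\kappa_2)D-p_2(D-A)\big]\ge\gamma(\nu_1-\nu_2)D\ge0 .
\end{aligned}
$$

The claim for $\Delta_{01}$ follows by addition. ∎

To vary $b$, we compare the other increments with the diagonal increment $B$. The second bound below appears in [5] and [6, Lemma 8] for the models of those papers.

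**Lemma 4.** *$D(m,b)\le B(m)$ on $\mathcal S$, and in particular $A\le B$. Moreover, $C(m,b)\le B(b)$ for $m\ge b+1$.*

*Proof.* See Appendix A.

**Lemma 5.** *$\Delta_{02}$, $\Delta_{21}$, and $\Delta_{01}$ are nonincreasing in $b$.*

*Proof.* Evaluate $A$ and $B$ at $b+1$, and $C$ at $(m+1,b+1)$. By (8),

$$
\begin{aligned}
\partial_b\Delta_{02}(m,b)&=\gamma\big[(\sigma_2-\lambda_0)C+q_2(C-B)-r_2A\big],\\
\partial_b\Delta_{21}(m,b)&=\gamma\big[r_2(A-B)+(\lambda_1-\kappa_2)(C-B)-p_2C\big].
\end{aligned}
$$

Every term is nonpositive by Assumption 1 and Lemma 4. ∎

It is noted in [6] that the value function is not submodular. Lemmas 3 and 5 yield the opposite inequality, by a lattice argument of the kind introduced by Topkis [8].

**Lemma 6.** *$V$ is supermodular: $D(m,b+1)\ge D(m,b)$ for $m\ge b+1$.*

*Proof.* See Appendix B.

#### 3) Comparison with Time Sharing

We now drop (9). Call the *two-mode instance* the problem in which mode 2 is replaced by a copy of mode 1, with cost $c_1$. This instance satisfies Assumption 1 and has $\nu_2=\nu_1>\nu_0$, so Lemmas 1–6 apply to it.

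**Lemma 7.** *Let Assumption 1 hold.*

*(i) If (3) fails, then (9) holds.*

*(ii) If (3) and Assumption 2 hold, then $V^*$ equals the value function of the two-mode instance, and $Q_2\ge\min\{Q_0,Q_1\}$ on $\mathcal S$.*

*Proof.* (i) If (3) fails, then

$$
\kappa_2(\lambda_0+\lambda_1)\ge\kappa_2\lambda_0+r_2\lambda_1>\lambda_1(\lambda_0-p_2).
$$

Since $p_2\le\lambda_0$ and $\chi\le\lambda_1/(\lambda_0+\lambda_1)$, we obtain $\kappa_2>\chi(\lambda_0-p_2)$. This is $\nu_2>\nu_0$.

(ii) Let $\hat V$ be the value function of the two-mode instance, and let $\hat D=\partial_m\hat V$. Fix $(m,b)$, and define the gains from a successful sensing, a successful delivery, and a double success:

$$
\begin{aligned}
G_s&=\hat V(m+1,b+1)-\hat V(m+1,1),\\
G_c&=\hat V(m+1,b+1)-\hat V(b+1,b+1),\\
G_j&=\hat V(m+1,b+1)-\hat V(b+1,1).
\end{aligned}
$$

They are nonnegative by Lemma 1. By Lemma 6,

$$
G_s+G_c-G_j=\sum_{i=b+1}^m\big[\hat D(i,b+1)-\hat D(i,1)\big]\ge0 .
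$$

Let $\hat Q_u$ be the expression (4) for the original three modes, evaluated with $\hat V$. Then

$$
\hat Q_u=f(m)+c_u+\gamma\hat V(m+1,b+1)-\gamma(p_uG_s+q_uG_c+r_uG_j).
$$

Put $t=\kappa_2/\lambda_1\in[0,1]$. By (3),

$$
p_2G_s+q_2G_c+r_2G_j\le\sigma_2G_s+\kappa_2G_c\le(1-t)\lambda_0G_s+t\lambda_1G_c .
$$

Assumption 2 gives $c_2\ge(1-t)c_0+tc_1$. Therefore

$$
\hat Q_2\ge(1-t)\hat Q_0+t\hat Q_1\ge\min\{\hat Q_0,\hat Q_1\}=\hat V .
$$

So $\hat V$ is a fixed point of the three-mode operator, and uniqueness gives $V^*=\hat V$. ∎

The last lemma shows that, when sensing is the cheapest mode, a failed sensing attempt is followed by another one. A property of this type was proved for the two-action relay in [3, Theorem 2].

**Lemma 8.** *Let Assumptions 1 and 2 hold, and let $c_0\le c_1$. Sensing is optimal at every state $(m,m)$. If it is optimal at $(m,b)$, then it is optimal at $(m+1,b+1)$.*

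*Proof.* See Appendix C.

#### 4) Threshold Structure of the Optimal Policy

*Proof of Theorem 1.* We first treat the discounted cost, and break ties as in [6]. Let $u^*$ sense on $\{\Delta_{01}\le0,\ \Delta_{02}\le0\}$, communicate on $\{\Delta_{01}>0,\ \Delta_{21}\ge0\}$, and use the joint action elsewhere. Equivalently, $u^*$ senses whenever sensing is optimal, and otherwise communicates whenever communication is optimal. Hence $u^*$ is optimal. We claim the following, whenever the states named belong to $\mathcal S$.

- (P1) If $u^*$ senses at $(m,b)$, it senses at $(m-1,b)$ and at $(m,b+1)$.
- (P2) If $u^*$ communicates at $(m,b)$, it communicates at $(m+1,b)$ and at $(m,b-1)$.
- (P3) If $c_0\le c_1$, then $u^*$ senses on the diagonal, and sensing at $(m,b)$ implies sensing at $(m+1,b+1)$.
- (P4) If (3) holds, $u^*$ never uses the joint action.

If (3) fails, then (9) holds by Lemma 7(i), and Lemmas 3 and 5 give (P1) and (P2).

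If (3) holds, Lemma 7(ii) shows that $u^*$ senses on $\{\Delta_{01}\le0\}$ and communicates elsewhere. This is (P4). The function $\Delta_{01}$ is then that of the two-mode instance, so Lemmas 3 and 5 again give (P1) and (P2).

In both cases, (P3) is Lemma 8.

For the average cost, Appendix D shows that a pointwise limit of these policies, along some sequence $\gamma_n\uparrow1$, is optimal. Each instance of (P1)–(P4) involves finitely many states, so the limit policy inherits all four properties.

For either criterion, define

$$
\begin{aligned}
\tau_1(b)&=\sup\big(\{b-1\}\cup\{m\ge b:u^*(m,b)=\mathsf{sense}\}\big),\\
\tau_2(b)&=\sup\big(\{b-1\}\cup\{m\ge b:u^*(m,b)\ne\mathsf{comm}\}\big).
\end{aligned}
$$

By (P1) and (P2), the policy is ordered with these thresholds. A value $m\ge b+1$ that belongs to either set for $b$ belongs to the same set for $b+1$. Since also $\tau_i(b+1)\ge b$, we get $\tau_i(b+1)\ge\tau_i(b)$ for $i=1,2$. This proves (a). Parts (b) and (c) follow from (P3) and (P4). ∎

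## IV. Role of the Assumptions and Growth of the Thresholds

### A. Arbitrary Costs

Assumption 2 was needed for the ordered structure only in the comparison with time sharing. The next theorem identifies exactly when it can be dropped.

**Theorem 2.** *Let Assumption 1 hold, let $\kappa_2>0$, and fix $\gamma\in(0,1)$.*

*(a) If $\nu_0\le\nu_2$, then for all costs and every nondecreasing concave $f$ there is an ordered optimal policy with both thresholds nondecreasing.*

*(b) If $\nu_0>\nu_2$, take $f(m)=m$ and $c_0=c_2=0$. For all sufficiently large $c_1$, there are $b\le m_1<m_2<m_3$ such that the unique optimal actions at $(m_1,b)$, $(m_2,b)$, and $(m_3,b)$ are $\mathsf{sense}$, $\mathsf{joint}$, and $\mathsf{sense}$. In particular, no optimal policy is ordered.*

Part (a) has already been proved, since Lemmas 3 and 5 give (P1) and (P2) for arbitrary costs.

For part (b), let $f(m)=m$. We use a fluid-type approximation in which the ages are *frozen*. Its states are real pairs $x\ge y\ge0$, and its stage cost is $x+c_u$. The four outcomes lead from $(x,y)$ to $(x,0)$, $(y,y)$, $(y,0)$, and $(x,y)$, with the same probabilities as before. Only finitely many states are reachable from any starting point.

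Mark the value functions of this model with a bar, and write $\bar U(x)=\bar V(x,0)$ and $\bar W(x)=\bar V(x,x)$. Set

$$
a_u=\frac1{1-\gamma+\gamma\lambda_u},\qquad
\Phi_u(x,y)=a_u\Big(x+c_u+\gamma\big[p_u\bar U(x)+q_u\bar W(y)+r_u\bar U(y)\big]\Big).
$$

**Lemma 9.** *We have $\bar V=\min_u\Phi_u$ and, on $\mathcal S$,*

$$
\Big|(Q_u-V)-\frac{\Phi_u-\bar V}{a_u}\Big|\le\frac{\gamma}{(1-\gamma)^2}.
$$

*If $c_0=0$ and $\sigma_2\le\lambda_0$, then*

$$
\bar U(x)=\min_u\frac{x+c_u}{1-\gamma+\gamma\kappa_u},\qquad
\bar W(x)=a_0\big(x+\gamma\lambda_0\bar U(x)\big)=\Phi_0(x,y). \tag{10}
$$

*Proof.* The frozen Bellman equation gives $\bar Q_u-\bar V=(\Phi_u-\bar V)/a_u$, and hence $\bar V=\min_u\Phi_u$.

Start both models at $(m,b)$ and drive them with the same actions and outcomes. At time $k$, each true age exceeds its frozen counterpart by an amount in $[0,k]$. Optimizing over rules based on past actions and outcomes shows that $V-\bar V$ and $Q_u-\bar Q_u$ both lie in $[0,\gamma/(1-\gamma)^2]$. This proves the bound.

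If $c_0=0$, then $\bar V(0,0)=0$, and the Bellman equation at $(x,0)$ gives the formula for $\bar U$. At $(x,x)$ it gives

$$
\bar W(x)=\min_u\frac{x+c_u+\gamma\sigma_u\bar U(x)}{1-\gamma+\gamma\sigma_u}.
$$

Since $\bar U(x)\le x/(1-\gamma)$, the ratio is nonincreasing in $\sigma_u$. The minimum is therefore attained at $u=0$. ∎

Define $t_u=a_u(1+\gamma p_ua_1)$. This is the expected discounted time until a delivery if mode $u$ is repeated until something succeeds and communication is used afterwards.

We have $t_1=a_1=(1-\chi)t_0$. It follows that $(t_0-t_u)/a_u=(1-\gamma)t_0-1+\gamma t_0\nu_u$. Subtracting the case $u=0$ from the case $u=2$ gives the first identity below, and the second is a direct computation:

$$
t_0-t_2=\gamma a_2t_0(\nu_2-\nu_0),\qquad t_2-t_1=\gamma a_1a_2(\lambda_1-\kappa_2). \tag{11}
$$

Thus (9) says that starting with the joint mode leads to a delivery at least as quickly as starting with sensing. Appendix E proves Theorem 2(b) from Lemma 9 and (11).

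### B. Growth of the Thresholds

Let $e_u=\gamma a_u(q_ut_0+r_ut_1)$ and $\theta_{uv}=(e_v-e_u)/(t_u-t_v)$.

**Corollary 1.** *Let $f(m)=m$ and $\gamma\in(0,1)$. Suppose that Assumption 1 holds, $\nu_0<\nu_2$, and $\kappa_2<\lambda_1$. For any costs, the thresholds constructed in Section III are finite and satisfy*

$$
\tau_1(b)=\min\{\theta_{01},\theta_{02}\}\,b+O(1),\qquad
\tau_2(b)=\max\{\theta_{01},\theta_{21}\}\,b+O(1),
$$

*where the error terms are bounded uniformly in $b$.*

*Proof.* Setting all costs to zero changes $V$ and $Q_u$ by at most $\max_uc_u/(1-\gamma)$. With zero costs, (10) gives $\bar U(x)=t_1x$ and $\bar W(x)=t_0x$, so $\Phi_u=t_ux+e_uy$. By Lemma 9, there is a constant $K$ such that $u$ is not optimal at $(m,b)$ whenever, for some $v$,

$$
\Phi_u(m,b)-\Phi_v(m,b)=(t_u-t_v)(m-\theta_{uv}b)>K .
$$

By (11), $t_0>t_2>t_1$. Let $\theta=\min\{\theta_{01},\theta_{02}\}$. We have $\theta\ge1$, because $\Phi_0$ is minimal on the diagonal. For a large enough constant $K'$, both other actions are excluded when $m\le\theta b-K'$, and sensing is excluded when $m\ge\theta b+K'$.

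In the same way, with $\theta'=\max\{\theta_{01},\theta_{21}\}$, communication is excluded when $m\le\theta'b-K'$, and it is the only optimal action when $m\ge\theta'b+K'$. ∎

For the single-source example of [6], where $\gamma=0.85$ and $(\lambda_0,\lambda_1,\lambda_2)=(0.75,0.95,0.65)$, the two slopes are approximately $1.19$ and $2.54$. The width of the joint region therefore grows linearly in $b$.

### C. Convex Penalties

Concavity cannot be dropped from Theorem 1, or replaced by convexity, even when the parameters satisfy every condition of [6].

**Proposition 1.** *Consider the all-or-nothing model with $\gamma=1/2$, $\lambda_2=3/4$, $\lambda_0=\lambda_1=1-\varepsilon$, zero action costs, and*

$$
f(m)=(m-3)^++200\,(m-126)^+ .
$$

*For all sufficiently small $\varepsilon>0$, the unique optimal action is $\mathsf{joint}$ at $(124,102)$ and $\mathsf{sense}$ at $(125,102)$.*

*Proof.* First let $\varepsilon=0$. Alternating sensing and communication gives $V(2,2)=0$. Since $V(m,b)\ge f(m)$, it follows that $U(m)=f(m)$ and $W(m)=f(m)+f(m+1)/2$. Hence $Q_u=f(m)+P_u/2$, where

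$$
P_0=f(m+1),\qquad P_1=f(b+1)+\tfrac12f(b+2),\qquad P_2=\tfrac34f(b+1)+\tfrac14V(m+1,b+1).
$$

At $(126,103)$ we have $P_0=324$, $P_1=152$, and $P_2\ge\frac34\cdot101+\frac14\cdot324>152$. So $V(126,103)=199$.

At $(125,102)$ this gives $(P_0,P_1,P_2)=(123,\ 150.5,\ 124.75)$, and sensing is strictly best.

At $(124,102)$ we have $P_0=122$ and $P_1=150.5$. Since $V(125,103)\le122+123/2$, we also have $P_2\le120.875$, and the joint action is strictly best.

At each state, the finite-horizon action values are continuous in $\varepsilon$. They converge uniformly in $\varepsilon$, because $f$ grows linearly. The strict inequalities therefore persist for small $\varepsilon>0$. ∎

## V. Conclusions

The restriction on the discount factor in [6, Theorem 1] is unnecessary. Under Assumptions 1 and 2, the ordered policy is optimal for every nondecreasing concave penalty, for all discount factors, and for the average cost, and both of its thresholds are monotone. Under Assumption 1 alone, with a joint mode that can deliver, the discounted problem has this structure for all costs exactly when $\nu_0\le\nu_2$. The multi-source problem of [6] includes an idle action and is not covered by these results.

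## Appendix A: Proof of Lemma 4

Let $Y=\sup_{\mathcal S}[D(m,b)-B(m)]^+$, which is finite. By Lemma 3, the largest of the increments $\partial_mQ_u$ is $\partial_mQ_0$. Hence

$$
D(m,b)\le\delta(m)+\gamma\big[\lambda_0A(m+1)+(1-\lambda_0)D(m+1,b+1)\big].
$$

Let $u$ be optimal at $(m+1,m+1)$. By (5),

$$
B(m)\ge\delta(m)+\gamma\big[\sigma_uA(m+1)+(1-\sigma_u)B(m+1)\big].
$$

Subtracting, and using $\sigma_u\le\lambda_0$ and $A(m+1)=D(m+1,1)$, we obtain

$$
\begin{aligned}
D(m,b)-B(m)\le{}&\gamma(\lambda_0-\sigma_u)\big[A(m+1)-B(m+1)\big]\\
&+\gamma(1-\lambda_0)\big[D(m+1,b+1)-B(m+1)\big]\le\gamma Y .
\end{aligned}
$$

Thus $Y=0$, which is the first claim.

Next, $C\le\max_u\partial_bQ_u$. The three weights inside the bracket in (8) are nonnegative and sum to at most one. Since $A\le B$,

$$
C(m,b)\le\gamma\max\{B(b+1),\,C(m+1,b+1)\}.
$$

Because $B$ is nonnegative and nonincreasing, iteration gives

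$$
C(m,b)\le\max\{B(b),\,\gamma^nC(m+n,b+n)\}
$$

for every $n$. The second term tends to zero, since $V$ has finite norm. ∎

## Appendix B: Proof of Lemma 6

For $m\ge b+1$, let

$$
X(m,b)=V(m+1,b+1)+V(m,b)-V(m,b+1)-V(m+1,b).
$$

This equals $D(m,b+1)-D(m,b)$, so it is bounded. By (4),

$$
\partial_m\partial_bQ_u(m,b)=\gamma(1-\lambda_u)X(m+1,b+1).
$$

Order the actions as $0\prec2\prec1$. Let $u$ be optimal at $(m+1,b+1)$, and let $v$ be optimal at $(m,b)$.

If $u\preceq v$, use $u$ at $(m,b+1)$ and $v$ at $(m+1,b)$. By Lemma 3,

$$
X(m,b)\ge\partial_mQ_u(m,b+1)-\partial_mQ_v(m,b)\ge\partial_mQ_u(m,b+1)-\partial_mQ_u(m,b).
$$

If $v\prec u$, use $u$ at $(m+1,b)$ and $v$ at $(m,b+1)$. By Lemma 5,

$$
X(m,b)\ge\partial_bQ_u(m+1,b)-\partial_bQ_v(m,b)\ge\partial_bQ_u(m+1,b)-\partial_bQ_u(m,b).
$$

In both cases, $X(m,b)\ge\gamma(1-\lambda_u)X(m+1,b+1)$. Hence $\sup[-X]^+\le\gamma\sup[-X]^+$, and so $X\ge0$. ∎

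## Appendix C: Proof of Lemma 8

By Lemma 7, Lemma 4 applies either to the given problem or to the two-mode instance with the same value function. Hence $A\le B$, and $H=W-U$ is nonnegative and nondecreasing. By (5),

$$
Q_u(m,m)-Q_0(m,m)=c_u-c_0+\gamma(\lambda_0-\sigma_u)H(m+1)\ge0 .
$$

So sensing is optimal on the diagonal, and $W(m)=Q_0(m,m)$.

Let $N(m,b)=W(m)-V(m,b)\ge0$. Subtracting (4) from $Q_0(m,m)$ gives

$$
W(m)-Q_u(m,b)=\varphi_u(m,b)+\gamma(1-\lambda_u)N(m+1,b+1), \tag{12}
$$

where

$$
\begin{aligned}
\varphi_u(m,b)=c_0-c_u+\gamma\big[&(\sigma_u-\lambda_0)H(m+1)+q_u\big(W(m+1)-W(b+1)\big)\\
&+r_u\big(U(m+1)-U(b+1)\big)\big].
\end{aligned}
$$

In particular, $\varphi_0=0$.

Fix $(m,b)$, and let $s_k=(m+k,b+k)$ and $N_k=N(s_k)$. Each $\varphi_u(s_k)$ is nonincreasing in $k$, because $H$ is nondecreasing and $U$ and $W$ are concave. The sequence $N_k$ is bounded, since

$$
0\le N_k\le W(m+k)-W(b+k)\le(m-b)B(1).
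$$

Now $N$ is the maximum of (12) over $u$, so

$$
N_{k+1}-N_k\le\gamma\,[N_{k+2}-N_{k+1}]^+ .
$$

Taking suprema over $k$ shows that $N_k$ is nonincreasing.

By (12), sensing is optimal at $s_k$ exactly when $N_k=\gamma(1-\lambda_0)N_{k+1}$. If this holds for $k=0$, then $N_0\le\gamma N_0$, so $N_k=0$ for all $k$. The same equality then holds for $k=1$. ∎

## Appendix D: The Average Cost

We follow the vanishing-discount method of Sennott [9] and verify the required bounds. Write $V_\gamma$ and $u^*_\gamma$ for the discounted value function and policy. Let $z=(2,2)$ and $h_\gamma=V_\gamma-V_\gamma(z)$.

Consider the policy that senses or communicates with probability $1/2$ each, independently in every slot. A successful sensing followed at once by a successful communication leads from any state to $z$. The first positive time at which $z$ is visited therefore has a geometric tail. Since $f$ grows at most linearly, the expected undiscounted cost $M(s)$ incurred before that time is finite for every initial state $s$.

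Switching to an optimal policy at $z$ gives $V_\gamma(s)\le M(s)+\gamma V_\gamma(z)$. Hence

$$
0\le(1-\gamma)V_\gamma(z)\le M(z),\qquad h_\gamma(s)\le M(s).
$$

For a lower bound, (5) at $(1,1)$, monotonicity, and $\sigma_u\le\lambda_0$ give

$$
V_\gamma(1,1)\ge\gamma\big[\lambda_0V_\gamma(1,1)+(1-\lambda_0)V_\gamma(z)\big].
$$

This rearranges to $(1-\gamma\lambda_0)h_\gamma(1,1)\ge-(1-\gamma)V_\gamma(z)$. Since $V_\gamma$ is smallest at $(1,1)$, we conclude that $h_\gamma\ge-M(z)/(1-\lambda_0)$ on $\mathcal S$.

By a diagonal argument, there is a sequence $\gamma_n\uparrow1$ along which $(1-\gamma_n)V_{\gamma_n}(z)\to J$, $h_{\gamma_n}\to h$ pointwise, and $u^*_{\gamma_n}\to u^*$ pointwise. Each state has finitely many successors, so the Bellman equation passes to the limit:

$$
J+h(s)=g(s,u^*(s))+\mathbb E\big[h(S')\mid s,u^*(s)\big].
$$

Under $u^*$, the expected cost of the first $n$ slots is therefore at most $nJ+h(s)-\inf h$. As $h$ is bounded below, the average cost of $u^*$ is at most $J$.

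Conversely, for any nonnegative sequence $(x_k)$, the Abelian inequality states that

$$
\limsup_{n\to\infty}\frac1n\sum_{k<n}x_k\ge\limsup_{\gamma\uparrow1}\,(1-\gamma)\sum_{k\ge0}\gamma^kx_k .
$$

Applied to the expected stage costs of an arbitrary policy, it shows that the average cost of that policy is at least $\lim_n(1-\gamma_n)V_{\gamma_n}(s)=J$. Thus $u^*$ is optimal. ∎

## Appendix E: Proof of Theorem 2(b)

Suppose that $\nu_2<\nu_0$. Then $0<\kappa_2<\lambda_1$. By Lemma 7(i), inequality (3) holds, so $\sigma_2<\lambda_0$.

We first work in the frozen model with $(c_0,c_1,c_2)=(0,1,0)$. Put $\bar a=1/(1-\gamma+\gamma\kappa_2)$, so that $\bar a>a_1$. By (10),

$$
\bar U(x)=\min\{\bar ax,\ a_1(x+1)\},
$$

and the two branches meet at $x^*=a_1/(\bar a-a_1)$. Write $\Phi_0-\Phi_2=\psi(x)-j(y)$, where

$$
\psi(x)=\bar W(x)-a_2\big(x+\gamma p_2\bar U(x)\big),\qquad
j(y)=\gamma a_2\big(q_2\bar W(y)+r_2\bar U(y)\big).
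$$

*Step 1: $\psi$ has a strict maximum at $x^*$.* For $x\le x^*$ we have $a_2(x+\gamma p_2\bar U(x))=\bar U(x)$. Hence

$$
\psi(x)=\bar W(x)-\bar U(x)=\gamma\kappa_2a_0\bar a\,x,
$$

which is strictly increasing. For $x\ge x^*$, the slope of $\psi$ is $t_0-t_2$, which is negative by (11).

*Step 2: sensing and joint operation tie at some $(x^*,y^*)$ with $0<y^*<x^*$.* The function $j$ is continuous and strictly increasing, and $j(0)=0<\psi(x^*)$. At $(x^*,x^*)$ sensing is optimal, and

$$
\bar Q_2-\bar Q_0=\gamma(\lambda_0-\sigma_2)\big(\bar W(x^*)-\bar U(x^*)\big)>0 .
$$

Thus $\Phi_2>\Phi_0$ there, that is, $j(x^*)>\psi(x^*)$. So $j(y^*)=\psi(x^*)$ for some $y^*\in(0,x^*)$.

*Step 3: communication is strictly worse near this point.* At $(x^*,y^*)$,

$$
\Phi_0=\Phi_2=\bar U(x^*)+j(y^*),\qquad \Phi_1=\bar U(x^*)+\gamma\lambda_1a_1\bar W(y^*).
$$

We have $\bar U\le\bar W$ and $a_2\le\bar a$, and the map $z\mapsto z/(1-\gamma+\gamma z)$ is strictly increasing. Therefore

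$$
j(y^*)\le\gamma\kappa_2\bar a\,\bar W(y^*)<\gamma\lambda_1a_1\bar W(y^*).
$$

By continuity, $\Phi_1>\max\{\Phi_0,\Phi_2\}$ on an open rectangle around $(x^*,y^*)$ that lies in $\{x>y>0\}$.

*Step 4: passage to the original model.* Within this rectangle, choose $x_1<x_2=x^*<x_3$. Then choose $y<y^*$ so close to $y^*$ that

$$
\max\{\psi(x_1),\psi(x_3)\}<j(y)<\psi(x_2).
$$

The unique minimizers of $\Phi_u$ at $(x_1,y)$, $(x_2,y)$, and $(x_3,y)$ are $0$, $2$, and $0$.

Multiplying both ages and the cost $c_1$ by the same factor multiplies every $\Phi_u$ by that factor. For general $c_1$, set $m_i=\lceil c_1x_i\rceil$ and $b=\lceil c_1y\rceil$. By continuity, for all large $c_1$ the minimizers at the states $(m_i,b)$ are still $0$, $2$, and $0$, and every other action has a gap $\Phi_u-\bar V$ of at least a positive constant times $c_1$.

The error in Lemma 9 does not depend on $c_1$. Hence, for all sufficiently large $c_1$, these are also the unique optimal actions of the original problem. ∎
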